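# Mountain Pass Continua on Closed Convex Sets and an Application

Claude

*Autonomous unpublished manuscript*

Let Φ be a continuous functional on a closed convex subset $C$ of a Banach space $X$, let $x_0$ be a local minimizer, and let $x_1\ne x_0$ satisfy $\Phi(x_1)\le\Phi(x_0)$. Assume a weighted Palais-Smale condition at the mountain pass level $c$ and slightly above it. We join $x_0$ to $x_1$ by a continuum whose height is arbitrarily close to $c$ and whose highest points, except possibly $x_1$, are all critical. Unless the continuum consists of local minimizers, one of these critical points is not a local minimizer, and it can be taken to be a saddle point if $C$ is not locally compact. The height $c$ itself is reached when $X$ is reflexive and Φ is the sum of a convex and a sequentially weakly continuous function. In general no connected set reaches it, even for a $C^1$ functional on a Hilbert space. We also answer a question of Marano and Mosconi on general minimax levels and treat a variational-hemivariational inequality.

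*Keywords:* Multiple critical points, closed convex set, optimal mountain pass, continuum, saddle point, weak slope

*2020 Mathematics Subject Classification:* 58E05, 49J35, 49J52, 49J40

## 1. Introduction

The paper [15] of Marano and Mosconi studies multiple critical points of locally Lipschitz continuous functionals on closed convex sets. Its main result, [15, Theorem 3.6], assumes a weighted Palais-Smale condition, a local minimizer $x_0$, and another point $x_1$ with $\Phi(x_1)\le\Phi(x_0)$. The conclusion is that either some critical value exceeds $\Phi(x_0)$, or every small sphere around $x_0$ carries a local minimizer at the level $\Phi(x_0)$. The present work obtains a stronger conclusion from weaker hypotheses.

The setting is as follows. Let $C$ be a closed convex subset of a real Banach space $X$ and let $\Phi:C\to\mathbb R$ be merely continuous. Critical points are understood in the sense of the weak slope [8]. For locally Lipschitz Φ they are also critical in the sense of [15]. A saddle point is a critical point that is neither a local minimizer nor a local maximizer. With $x_0,x_1$ as above, denote by $c$ the mountain pass level between them.

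Theorem 3.7 below requires the Palais-Smale condition only at the levels in an interval $[c,b]$, $b>c$. It yields a compact connected set $G\subseteq C$ through $x_0$ and $x_1$ such that $\ell:=\max_G\Phi<b$ and

$$\textit{every point of } G\setminus\{x_1\} \textit{ at the level } \ell \textit{ is critical.}$$

Either $G$ consists of local minimizers at the level $\ell$, or it contains a critical point at that level which is not a local minimizer. When $C$ is not locally compact, this point can be taken to be a saddle point. If the critical set at the level $\ell$ is totally disconnected, $G$ is the image of a path. The alternative of [15] follows at once (Corollary 3.8).

One may ask whether $\ell=c$ can always be achieved. For coercive functions in finite dimensions it can, by Courant's method of minimizing continua [7]. Example 4.1 shows that in infinite dimensions it cannot: *a $C^1$ functional on a Hilbert space may satisfy the Palais-Smale condition and have two strict local minimizers lying in different components of* $\{\Phi\le c\}$. Theorem 4.3 then gives $\ell=c$ under the Palais-Smale condition at the single level $c$ and a local condition on segments. The latter holds whenever $X$ is reflexive and Φ is a convex function plus a sequentially weakly continuous one.

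The closest earlier results are of two kinds.

The first kind describes the critical set at the level $c$. It is due to Hofer [12], Pucci and Serrin [18, 19], Ghoussoub and Preiss [11], and Fang [9], with non-smooth versions by Fang [10] and by Livrea and Marano [14]. The existence of non-minimizing points and saddle points at the mountain pass level belongs to this theory. Its basic tool is that closed sets separating $x_0$ from $x_1$ inside $\{\Phi\ge c\}$ contain critical points. By Example 4.1, this separation property does not yield a connected set joining $x_0$ to $x_1$ in $\{\Phi\le c\}$.

The second kind produces optimal paths under additional structure. The second deformation lemma [2, 5] does so when the critical points at the level $c$ are isolated and no critical value lies just above $c$. Nehari-type arguments do so under conditions on the maps $t\mapsto\Phi(tu)$; see the recent paper [17]. For the role of optimal paths in computation, see [13].

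Theorems 3.7 and 4.3 need no isolation of critical points or values, no compactness of sublevel sets, and no condition along rays. As far as we know, they and Example 4.1 are new already for $C^1$ functionals on a Hilbert space.

Along the way, Theorem 3.2 answers the question left open in [15, Remark 3.4], which concerns minimax levels over an arbitrary compact parameter space. Section 5 applies Theorem 4.3 to the variational-hemivariational inequality of [15].

## 2. Preliminaries

Throughout, $(X,\|\cdot\|)$ is a real Banach space, $C\subseteq X$ is closed, convex, and has more than one point, and $\Phi:C\to\mathbb R$ is continuous. Topological notions, including local extrema, are relative to $C$. We write $B_\rho(x):=\{z\in C:\|z-x\|<\rho\}$ and use "dist" for distances in the norm. The distance from the empty set is $+\infty$. For nonempty compact $A\subseteq C$, put

$$I(A):=\max_A\Phi .$$

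Since balls are convex, the components of an open subset of $C$ are open and polygonally connected. If one point of $C$ has a compact neighborhood, a homothety shows that every closed bounded subset of $C$ is compact.

A continuum is a nonempty compact connected metric space. We need the following classical facts; see [16, Chapters IV, V, VIII].

(p$_1$) The subcontinua of a compact metric space form a compact set for the Hausdorff distance.

(p$_2$) If two points of a compact metric space lie in different components, the space is the union of two disjoint compact sets, each containing one of them.

(p$_3$) In a continuum with more than one point, each neighborhood of a point $x$ contains a subcontinuum through $x$ with more than one point.

(p$_4$) A continuum that is locally connected at all points outside a totally disconnected set is locally connected. It is therefore a continuous image of $[0,1]$.

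The weak slope $|d\Phi|(x)$ is the supremum of those $\sigma\ge0$ for which there are $\delta>0$ and a continuous map $H:B_\delta(x)\times[0,\delta]\to C$ such that

$$\|H(y,t)-y\|\le t,\qquad \Phi(H(y,t))\le\Phi(y)-\sigma t .$$

It is lower semi-continuous and vanishes at local minimizers [8]. Set

$$\mathrm{Cr}:=\{x\in C:|d\Phi|(x)=0\},\qquad \mathrm{Cr}_a:=\mathrm{Cr}\cap\Phi^{-1}(a).$$

Fix a continuous function $h:[0,+\infty)\to[0,+\infty)$, not necessarily monotone, with $\int_0^{+\infty}(1+h(r))^{-1}dr=+\infty$, and define

$$w(x):=(1+h(\|x\|))\,|d\Phi|(x).$$

Our compactness condition at a level $a\in\mathbb R$ is the following.

$(\mathrm{PS})_a$ *If $\Phi(x_n)\to a$ and $w(x_n)\to0$, then $\{x_n\}$ has a convergent subsequence.*

It makes $\mathrm{Cr}_a$ compact.

When Φ has a locally Lipschitz extension to $X$, let $\partial\Phi$ and $\Phi^0$ be its generalized sub-differential and directional derivative [3]. The paper [15] measures criticality by

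$$m_C(x):=\inf_{x^*\in\partial\Phi(x)}\ \sup_{z\in B_1(x)}\langle x^*,x-z\rangle .$$

Its condition $(\mathrm{PS})^h_{\Phi,C}$ asks for a convergent subsequence whenever $\{\Phi(x_n)\}$ is bounded and $(1+h(\|x_n\|))m_C(x_n)\to0$. The next standard comparison places that setting inside ours.

**Lemma 2.1.** *If Φ has a locally Lipschitz extension to $X$, then $m_C\le|d\Phi|$. Hence $m_C=0$ on $\mathrm{Cr}$, and $(\mathrm{PS})^h_{\Phi,C}$ implies $(\mathrm{PS})_a$ for every $a$.*

**Proof.** Let $0<\sigma<m_C(x)$. The set $\partial\Phi(x)$ is convex and weak\* compact, so the minimax theorem gives $m_C(x)=\sup_{z\in B_1(x)}(-\Phi^0(x;z-x))$. Choose $z\in B_1(x)$ with $\Phi^0(x;z-x)<-\sigma$ and set $H(y,t):=y+t(z-y)$. Let $L$ be a Lipschitz constant near $x$. For $y\in C$ near $x$ and small $t\ge0$ we have $H(y,t)\in C$, $\|H(y,t)-y\|\le t$, and

$$\Phi(H(y,t))\le\Phi(y+t(z-x))+Lt\|y-x\|\le\Phi(y)-\sigma t .$$

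Thus $|d\Phi|(x)\ge\sigma$. □

The weight is absorbed by a change of metric, as in Corvellec [4].

**Lemma 2.2.** *There is a complete metric $d$ on $C$ which induces the norm topology, satisfies $d(y,z)\le\|y-z\|$, and for which the weak slope of Φ equals $w$.*

**Proof.** Let $d(y,z)$ be the infimum of $\int(1+h(\|\gamma\|))^{-1}\|\gamma'\|\,dt$ over polygonal paths $\gamma$ in $C$ from $y$ to $z$. This weighted length is at least $\big|\int_{\|y\|}^{\|z\|}(1+h(r))^{-1}dr\big|$. So paths of bounded weighted length that start in a bounded set stay in a bounded set, where the weight has a positive lower bound. Hence $d$-bounded sets are bounded, and on each of them $d$ is equivalent to the norm distance. This gives completeness and the assertion on the topology.

Moreover, $d(y,z)/\|y-z\|\to(1+h(\|x\|))^{-1}$ as $y,z\to x$, $y\neq z$. The upper estimate comes from the segment $[y,z]$. The lower one holds because a path leaving a fixed ball around $x$ has weighted length bounded away from zero. Rescaling $t$ in the definition of the weak slope proves the last assertion. □

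We use two theorems of Corvellec, Degiovanni, and Marzocchi [6, Theorems 2.8 and 2.14]. On $(C,d)$ they read as follows.

(d$_1$) Let $s:C\to[0,+\infty)$ be continuous, with $s<w$ outside $\mathrm{Cr}$. There are continuous maps $H:C\times[0,+\infty)\to C$ and $\tau:C\to[0,+\infty)$ such that $\tau>0$ outside $\mathrm{Cr}$,

$$d(H(x,t),x)\le t,\qquad\text{and}\qquad \Phi(H(x,t))\le\Phi(x)-s(x)t\quad\text{for } t\le\tau(x).$$

(d$_2$) Assume $(\mathrm{PS})_a$. Let $\bar\varepsilon,\lambda>0$ and let $O$ be a neighborhood of $\mathrm{Cr}_a$, possibly empty if $\mathrm{Cr}_a$ is. There are $\delta>0$ and a continuous map $\xi:C\times[0,1]\to C$ such that

- $d(\xi(x,t),x)\le\lambda t$ and $\Phi(\xi(x,t))\le\Phi(x)$;
- $\xi(x,t)=x$ if $|\Phi(x)-a|\ge\bar\varepsilon$;
- $\Phi(\xi(x,1))\le a-\delta$ if $\Phi(x)\le a+\delta$ and $x\notin O$.

From now on, $H$ and $\tau$ are the maps given by (d$_1$) for

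$$s(x):=\frac12\inf_{y\in C}\Big(\min\{1,w(y)\}+d(x,y)+|\Phi(x)-\Phi(y)|\Big).$$

This function is continuous and $s\le\frac12\min\{1,w\}$. Since $w$ is lower semi-continuous, $s$ vanishes exactly on $\mathrm{Cr}$. Taking nearly optimal points $y$ in the infimum shows that, under $(\mathrm{PS})_a$,

$$s(x_n)\to0,\ \ \Phi(x_n)\to a\quad\Longrightarrow\quad\text{a subsequence of }\{x_n\}\text{ converges to a point of }\mathrm{Cr}_a. \tag{1}$$

**Lemma 2.3.** *Let $B\subseteq C$ be closed and let $\varepsilon>0$. There is a continuous map $\eta:C\to C$ such that $d(\eta(x),x)\le\varepsilon$ on $C$, $\eta(x)=x$ on $B\cup\mathrm{Cr}$, and $\Phi(\eta(x))<\Phi(x)$ elsewhere.*

**Proof.** Take $\eta(x):=H\big(x,\min\{\varepsilon,\tau(x),d(x,B\cup\mathrm{Cr})\}\big)$. □

**Lemma 2.4.** *Assume $(\mathrm{PS})_a$. Let $B\subseteq\{\Phi<a\}$ be compact and let $r>0$. There are $\delta>0$ and a continuous map $\eta:C\to C$, fixing each point of $B\cup\mathrm{Cr}_a$, such that $d(\eta(x),x)\le r$, $\Phi\circ\eta\le\Phi$, and*

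$$\Phi(x)\le a+\delta,\quad d(x,\mathrm{Cr}_a)\ge r\quad\Longrightarrow\quad\Phi(\eta(x))\le a-\delta .$$

**Proof.** Apply (d$_2$) with $\lambda:=r$, $O:=\{d(\cdot,\mathrm{Cr}_a)<r\}$, and $\bar\varepsilon$ such that $\Phi\le a-\bar\varepsilon$ on $B$. Put $\eta(x):=\xi\big(x,\min\{1,d(x,\mathrm{Cr}_a)/r\}\big)$. □

## 3. A continuum whose highest points are critical

For $a\in\mathbb R$, define

$$O_a^+:=\operatorname{int}\{\Phi\ge a\},\qquad O_a^-:=\operatorname{int}\{\Phi\le a\}.$$

A point at the level $a$ is a local minimizer exactly when it lies in $O_a^+$, and a local maximizer exactly when it lies in $O_a^-$. The intersection $O_a^+\cap O_a^-$ is an open set contained in $\mathrm{Cr}_a$. Therefore

$$O_a^+\cap O_a^-=\emptyset\quad\text{if }\mathrm{Cr}_a\text{ is compact and }C\text{ is not locally compact.} \tag{2}$$

The first lemma adapts to convex sets an idea of Pucci and Serrin [19]: in infinite dimensions, a compact set of maximizers can be bypassed.

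**Lemma 3.1.** *Suppose $C$ is not locally compact and $\mathrm{Cr}_a$ is compact. Let $B\subseteq A\subseteq C$ be compact sets with $\Phi\le a$ on $A$ and $\Phi<a$ on $B$. Assume $A\cap\mathrm{Cr}_a\subseteq O_a^-$. Then for each $\varepsilon>0$ there is a continuous map $\eta:A\to\{\Phi<a\}$ which fixes each point of $B$ and satisfies $d(\eta(x),x)\le\varepsilon$.*

**Proof.** Let $\eta_1$ be given by Lemma 2.3 for $B$ and $\varepsilon/3$, and put $A_1:=\eta_1(A)$. Then $\Phi\le a$ on $A_1$, and

$$T:=A_1\cap\Phi^{-1}(a)=A\cap\mathrm{Cr}_a\subseteq O_a^-\setminus B .$$

If $T=\emptyset$ we are done. Otherwise, choose a continuous $\theta:A_1\to[0,1]$ that equals $1$ near $T$ and has support in $O_a^-\setminus B$. The closure $A_2$ of $\{\theta<1\}$ is a compact subset of $\{\Phi<a\}$.

Fix a closed, bounded, non-compact set $D\subseteq C$. For $z\in D$ and $\lambda\in(0,1)$, define

$$\eta_2(x):=x+\lambda\theta(x)(z-x)\in C,\qquad x\in A_1 .$$

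Take $\lambda$ so small that, for every $z\in D$,

$$\|\eta_2(x)-x\|\le\varepsilon/3\ \text{ on }A_1,\qquad \eta_2(\operatorname{supp}\theta)\subseteq O_a^-,\qquad \eta_2(A_2)\subseteq\{\Phi<a\}.$$

Then choose $z\in D$ outside the compact set $\lambda^{-1}(\mathrm{Cr}_a-(1-\lambda)A_1)$. This ensures $\eta_2(x)\notin\mathrm{Cr}_a$ whenever $\theta(x)=1$. Hence $\eta_2(A_1)\subseteq\{\Phi\le a\}\setminus\mathrm{Cr}_a$, and $\eta:=\eta_1\circ\eta_2\circ\eta_1$ has the required properties. □

**Theorem 3.2.** *Let $K$ be a compact metric space, let $K_0\subseteq K$ be nonempty and closed, and let $\gamma_0\in C^0(K_0,C)$. Put*

$$\Gamma_C:=\{\gamma\in C^0(K,C):\gamma|_{K_0}=\gamma_0\},\qquad a:=\inf_{\gamma\in\Gamma_C}I(\gamma(K)).$$

*If $a>I(\gamma_0(K_0))$ and $(\mathrm{PS})_a$ holds, then some point of $\mathrm{Cr}_a$ is not a local minimizer. If in addition $C$ is not locally compact, then $\mathrm{Cr}_a$ contains a saddle point.*

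**Proof.** The class $\Gamma_C$ is nonempty by Dugundji's extension theorem. Put $W:=\{\Phi<a\}$ for the first assertion and $W:=O_a^-$ for the second. In both cases $O_a^+$ and $W$ are disjoint open sets; in the second this is (2). Moreover, $\{\Phi<a\}\subseteq W$.

If the assertion fails, then $\mathrm{Cr}_a\subseteq O_a^+\cup W$. Choose $r>0$ with $\{d(\cdot,\mathrm{Cr}_a)\le2r\}\subseteq O_a^+\cup W$. Apply Lemma 2.4 with $B:=\gamma_0(K_0)$, and compose its map with an element of $\Gamma_C$ of height at most $a+\delta$. This gives $\gamma\in\Gamma_C$ such that $\gamma(K)\subseteq O_a^+\cup W$.

The set $\gamma^{-1}(O_a^+)$ is open, closed, and disjoint from $K_0$. Redefine $\gamma$ there to be a fixed point of $\gamma_0(K_0)$. Now $\gamma\in\Gamma_C$ and $\gamma(K)\subseteq W$. In the first case this contradicts the definition of $a$. In the second, Lemma 3.1 applies to $A:=\gamma(K)$, and $\eta\circ\gamma$ gives the same contradiction. □

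**Remark 3.3.** By Lemma 2.1, the first assertion answers the question in [15, Remark 3.4] affirmatively.

For the rest of this section and the next, fix distinct points $x_0,x_1\in C$ and set

$$c:=\inf\big\{I(\gamma([0,1])):\gamma\in C^0([0,1],C),\ \gamma(0)=x_0,\ \gamma(1)=x_1\big\}.$$

Our geometric hypothesis is

(g) $\Phi(x_1)\le\Phi(x_0)$, and either $x_0$ is a local minimizer or $\Phi(x_0)<c$.

Let $\mathcal G$ be the family of continua in $C$ that contain $x_0$ and $x_1$. Every open neighborhood of a member of $\mathcal G$ contains a path from $x_0$ to $x_1$. Hence

$$c=\inf_{G\in\mathcal G}I(G). \tag{3}$$

We call $G\in\mathcal G$ a *pass continuum* if, with $\ell:=I(G)$, the following three statements hold.

(i$_1$) Every point of $G\setminus\{x_1\}$ at the level $\ell$ is critical.

(i$_2$) Either $G$ consists of local minimizers at the level $\ell$, or some $\hat x\in G\cap\mathrm{Cr}_\ell$ is not a local minimizer. In the second case, if $C$ is not locally compact, $\hat x$ can be chosen to be a saddle point.

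(i$_3$) If $\mathrm{Cr}_\ell$ is totally disconnected, then $\ell>\Phi(x_0)$ and $G$ is the image of a path from $x_0$ to $x_1$.

A *summit* of $G\in\mathcal G$ is a point of $G\cap\mathrm{Cr}_{I(G)}$. A summit is *proper* if it is not a local maximizer or if $C$ is locally compact. Under (g) and $(\mathrm{PS})_{I(G)}$, we have

$$I(G)=\Phi(x_0)\quad\Longrightarrow\quad x_0\text{ is a local minimizer and a proper summit of }G. \tag{4}$$

Indeed, $\Phi(x_0)\geq c$ by (3), so (g) makes $x_0$ a local minimizer, and (2) applies.

The next lemma is purely topological. It will be used both for (i$_3$) and in Section 4.

**Lemma 3.4.** *Let $U\subseteq C$ be open, let $Z\subseteq C\setminus U$ be nonempty and compact, and let $F\subseteq E\subseteq U$ with $F$ finite. Put $N_r:=\{x\in C:\operatorname{dist}(x,Z)<r\}$. Suppose there is $R>0$ such that*

$(*)$ *for each $r\in(0,R)$, every sequence in $(E\cap N_R)\setminus N_r$ has two terms, with different indices, joined by a segment contained in $U$.*

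*Then there is a compact set $L$, with $Z\cup F\subseteq L\subseteq Z\cup U$, having the following properties.*

(j$_1$) *$L$ is locally connected at each point of $L\setminus Z$.*

(j$_2$) *Two points of $Z\cup F$ lie in the same component of $L$ provided that, for every $r>0$, some connected subset of $E\cup N_r$ contains both.*

**Proof.** Put $\rho_k:=2^{-k}R$ and

$$S_0:=\{\operatorname{dist}(\cdot,Z)>\rho_1\},\qquad S_k:=\{\rho_{k+1}<\operatorname{dist}(\cdot,Z)<\rho_{k-1}\},\quad k\ge1 .$$

These open sets cover $C\setminus Z$, and $S_j\cap S_k=\emptyset$ for $|j-k|\ge2$.

For each $k\ge1$, cover $S_k$ by finitely many balls of radius $2\rho_{k-1}$ centered in $Z$. A *piece of order $k$* is a component of $U\cap B$ that meets $E\cap S_k$, where $B$ is one of these balls. There are finitely many pieces of order $k$. Otherwise, points of $E\cap S_k$ taken from distinct components of one set $U\cap B$ would contradict $(*)$, because $B$ is convex. The *pieces of order $0$* are the components of $U$. Pieces of different orders are regarded as different.

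For a piece $V$ of order $k$, write $V':=V\cap S_k$. The open sets $V'$ cover $E$. Call two different pieces $V,W$ *adjacent* if $V'\cap W'\ne\emptyset$. Their orders then differ by at most one and are not both zero. Call $V$ *active* if it has positive order, or is adjacent to some piece, or satisfies $V'\cap F\ne\emptyset$. A piece of order $1$ meets only one component of $U$. So there are finitely many active pieces of each order, including order $0$.

Choose a point $p_V$ in every active piece $V$. For adjacent $V,W$, join $p_V$ to $p_W$ by a polygonal line in $V\cup W$. Whenever $x\in F\cap V'$, join $x$ to $p_V$ by a polygonal line in $V$. Let $L$ be the union of $Z$ with all these points and lines.

Pieces of order $k\ge1$ lie in $N_{2\rho_{k-1}}$. Thus, for every $r>0$, all but finitely many of the chosen points and lines lie in $N_r$. It follows that $L$ is compact and that, near any point outside $Z$, it is a finite union of segments and points. This proves (j$_1$).

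Suppose $y_0,y_1\in Z\cup F$ lie in different components of $L$. By (p$_2$), $L=L_0\cup L_1$ with $L_0,L_1$ compact and disjoint, and $y_i\in L_i$. Choose $0<r<\rho_1$ with $17r<\operatorname{dist}(L_0,L_1)$, and define

$$\Omega_i:=\{\operatorname{dist}(\cdot,Z\cap L_i)<r\}\ \cup\ \bigcup\{V':V\text{ active},\ p_V\in L_i\},\qquad i=0,1 .$$

Add to $\Omega_0$ the sets $V'$ of all inactive pieces; these meet neither $N_r$ nor any other $W'$. The sets $\Omega_0,\Omega_1$ are open, they cover $E\cup N_r$, and $y_i\in\Omega_i$.

They are also disjoint. The two $r$-neighborhoods do not meet, and adjacent pieces have their chosen points in the same $L_i$. Finally, let $x\in V'$ satisfy $\operatorname{dist}(x,Z\cap L_i)<r$. Then $V$ has order $k\ge1$ with $\rho_{k+1}<r$, so

$$\|x-p_V\|\le4\rho_{k-1}=16\rho_{k+1}<16r .$$

Hence $\operatorname{dist}(p_V,L_i)<17r$, which forces $p_V\in L_i$. So no connected subset of $E\cup N_r$ contains both $y_0$ and $y_1$, and (j$_2$) follows. □

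**Lemma 3.5.** *Assume* (g). *Let $G_0\in\mathcal G$ have a proper summit and let $(\mathrm{PS})_\ell$ hold for $\ell:=I(G_0)$. Then there is a pass continuum $G$ with $I(G)=\ell$.*

**Proof.** Let $z$ be a proper summit. Apply Lemma 2.3 with $B:=\{x_0,x_1\}$ and put $G_1:=\eta(G_0)$. Then $z\in G_1\in\mathcal G$ and $I(G_1)=\ell$. Every point of $G_1$ at the level $\ell$ lies in $\mathrm{Cr}\cup B$. By (4), $G_1$ satisfies (i$_1$). If $\mathrm{Cr}_\ell$ is not totally disconnected, put $G:=G_1$.

Suppose $\mathrm{Cr}_\ell$ is totally disconnected. If $\ell=\Phi(x_0)$, then $x_0\in O_\ell^+$ by (4). Fact (p$_3$) would give a continuum with more than one point inside $G_1\cap O_\ell^+\subseteq\mathrm{Cr}_\ell$. Hence $\ell>\Phi(x_0)$. We use Lemma 3.4 with

$$U:=\{\Phi<\ell\},\qquad Z:=G_1\cap\mathrm{Cr}_\ell,\qquad E:=G_1\setminus Z,\qquad F:=\{x_0,x_1\}.$$

Condition $(*)$ holds because $E\setminus N_r$ is a compact subset of $U$. Since $G_1\subseteq E\cup N_r$ is connected, (j$_2$) puts $Z\cup F$ in a single component $G$ of $L$. This continuum contains $z$, has height $\ell$, and satisfies (i$_1$). By (j$_1$) and (p$_4$) it is the image of a path. Adding initial and final portions inside $G$, we make the path run from $x_0$ to $x_1$. So (i$_3$) holds.

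It remains to check (i$_2$), in both cases. Put $T:=G\cap\mathrm{Cr}_\ell$ and note that $G\cap O_\ell^+\subseteq T$. Suppose $T$ contains no point $\hat x$ of the required kind. If $C$ is locally compact, then $G\cap O_\ell^+=T$. Otherwise $G\cap O_\ell^+=T\setminus O_\ell^-$, by (2). Either way, $G\cap O_\ell^+$ is open and closed in $G$ and contains $z$. It therefore equals $G$, so $G$ consists of local minimizers at the level $\ell$. □

We now have to find a continuum with a proper summit. Minimizing sequences for (3) need not converge. We recover compactness by measuring displacements with a gauge that degenerates near the critical set.

Fix $b>c$ and suppose $(\mathrm{PS})_a$ holds for all $a\in[c,b]$. Then $Y:=\mathrm{Cr}\cap\Phi^{-1}([c,b])$ is compact. For $r>0$, put

$$Y_r:=\{d(\cdot,Y)\le r\},\qquad \sigma(r):=\inf\big(\{1\}\cup\{s(x):c\le\Phi(x)\le b,\ d(x,Y)\ge r\}\big).$$

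By (1), $0<\sigma(r)\le1$. For nonempty compact $A,A'\subseteq C$, define

$$e(A',A):=\sup_{r>0}\ \sigma(r)\max_{y\in A'}d(y,A\cup Y_{2r}).$$

Writing $d_{\mathcal H}$ for the Hausdorff distance associated with $d$, we have

$$0\le e(A',A)\le d_{\mathcal H}(A',A),\qquad e(A'',A)\le e(A'',A')+e(A',A). \tag{5}$$

**Lemma 3.6.** *Assume* (g) *and $(\mathrm{PS})_a$ for all $a\in[c,b]$.*

(j$_3$) *If $G_n\in\mathcal G$ and $\sum_ne(G_{n+1},G_n)<+\infty$, then $\bigcup_nG_n$ is relatively compact. Along a subsequence, $G_n$ converges in $d_{\mathcal H}$ to some $G\in\mathcal G$, and $I(G_n)\to I(G)$.*

(j$_4$) *For each $G_0\in\mathcal G$ with $I(G_0)<b$ there is $G\in\mathcal G$ which has a summit and satisfies $e(G,G_0)\le I(G_0)-I(G)$.*

**Proof.** Given $r>0$, choose $n$ with $\sum_{k\ge n}e(G_{k+1},G_k)<r\sigma(r)$. By (5), every $G_m$ lies within $d$-distance $3r$ of the compact set $Y\cup\bigcup_{k\le n}G_k$. So $\bigcup_mG_m$ is totally bounded in the complete space $(C,d)$. Now (p$_1$) and the continuity of Φ give (j$_3$).

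For (j$_4$) we use the selection procedure of Brézis and Browder [1]. Given $G_n$, put

$$\mathcal S_n:=\{A\in\mathcal G:e(A,G_n)\le I(G_n)-I(A)\},$$

and choose $G_{n+1}\in\mathcal S_n$ with $I(G_{n+1})\le\inf_{\mathcal S_n}I+2^{-n}$. By (5), the families $\mathcal S_n$ decrease and are closed in $d_{\mathcal H}$. Also $\sum_ne(G_{n+1},G_n)\le I(G_0)-c$. So (j$_3$) provides $G\in\bigcap_n\mathcal S_n$ with $\ell:=I(G)=\lim_nI(G_n)$.

Any $A\in\mathcal G$ with $e(A,G)\le I(G)-I(A)$ belongs to every $\mathcal S_n$, whence $I(A)\ge I(G_{n+1})-2^{-n}$ for all $n$. Thus

$$A\in\mathcal G,\quad e(A,G)\le I(G)-I(A)\quad\Longrightarrow\quad I(A)=\ell. \tag{6}$$

Suppose $G$ has no summit. By (4), $\Phi(x_1)\le\Phi(x_0)<\ell$. Since $\mathrm{Cr}$ is closed, there is $\varepsilon_0\in(0,\ell-\Phi(x_0))$ such that the compact set $Q:=G\cap\{\Phi\ge\ell-\varepsilon_0\}$ misses $\mathrm{Cr}$. Choose $\varepsilon\in(0,\varepsilon_0)$ with

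$$\varepsilon\le s(x)\min\{\tau(x),d(x,Y)\}\qquad\forall\,x\in Q. \tag{7}$$

Put $t(x):=(\Phi(x)-\ell+\varepsilon)^+/s(x)$ on $Q$ and $t(x):=0$ on $G\setminus Q$. This function is continuous, vanishes at $x_0$ and $x_1$, and satisfies $t\le\tau$. Hence

$$A:=\{H(x,t(x)):x\in G\}\in\mathcal G,\qquad I(A)\le\ell-\varepsilon .$$

In particular $\ell-\varepsilon\ge c$, by (3). So $c\le\Phi(x)\le b$ whenever $t(x)>0$.

Let $y:=H(x,t(x))$ with $t(x)>0$, and let $r>0$. We have $d(y,x)\le\varepsilon/s(x)$. If $d(x,Y)\ge r$, then $s(x)\ge\sigma(r)$, so $\sigma(r)d(y,G)\le\varepsilon$. If $d(x,Y)<r$, then (7) gives $d(y,Y)\le2d(x,Y)$, so $y\in Y_{2r}$. Points with $t(x)=0$ do not move. Therefore

$$e(A,G)\le\varepsilon\le I(G)-I(A),$$

which contradicts (6). □

We can now prove the main result.

**Theorem 3.7.** *Let $\Phi:C\to\mathbb R$ be continuous and let* (g) *hold. Suppose $b>c$ and $(\mathrm{PS})_a$ is satisfied for all $a\in[c,b]$. Then there is a pass continuum $G$ with $c\le I(G)<b$.*

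**Proof.** By Lemma 3.5 it suffices to find a member of $\mathcal G$, of height less than $b$, with a proper summit. From (3) and (j$_4$) we get $G_1\in\mathcal G$ which has a summit and satisfies $I(G_1)<b$. This settles the locally compact case.

Let $C$ fail to be locally compact. Suppose $G_n\in\mathcal G$ has height less than $b$ and a summit $z_n$, but no proper summit. Then all its summits are local maximizers, and $\Phi(x_0)<I(G_n)$ by (4). Lemma 3.1, with $B:=\{x_0,x_1\}$, yields $G_n'\in\mathcal G$ such that

$$I(G_n')<I(G_n),\qquad e(G_n',G_n)\le2^{-n}.$$

Applying (j$_4$) to $G_n'$, we obtain $G_{n+1}\in\mathcal G$ with a summit $z_{n+1}$ and

$$I(G_{n+1})<I(G_n),\qquad e(G_{n+1},G_n)\le2^{-n}+I(G_n)-I(G_{n+1}).$$

If some $G_n$ has a proper summit, we are done. Otherwise the construction goes on forever, and (j$_3$) applies. Along a subsequence, $G_n\to G_\infty\in\mathcal G$ and $z_n\to z\in G_\infty$. The point $z$ is critical and $\Phi(z)=\lim_nI(G_n)=I(G_\infty)<b$, so $z$ is a summit of $G_\infty$. The heights decrease strictly, whence $\Phi(z_n)>\Phi(z)$ for all $n$. Thus $z$ is not a local maximizer, and it is a proper summit. □

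**Corollary 3.8.** *Under the hypotheses of Theorem 3.7, at least one of the following holds.*

(i$_4$) *There is a critical point $\hat x$, not a local minimizer, with $\Phi(\hat x)>\Phi(x_0)$.*

(i$_5$) *There is a critical point $\hat x$, not a local minimizer, with $\Phi(\hat x)=\Phi(x_0)$. Moreover, $x_0$ lies in a continuum with more than one point that consists of local minimizers at this level.*

(i$_6$) *Some continuum of local minimizers at the level $\Phi(x_0)$ contains both $x_0$ and $x_1$.*

*If $C$ is not locally compact, the same is true with $\hat x$ a saddle point in* (i$_4$) *and* (i$_5$).

**Proof.** Let $G$ be a pass continuum and $\ell:=I(G)$. The first case of (i$_2$) is (i$_6$). The second gives (i$_4$) if $\ell>\Phi(x_0)$. If $\ell=\Phi(x_0)$, it gives (i$_5$), by (4) and (p$_3$) applied to the neighborhood $G\cap O_\ell^+$ of $x_0$. □

A continuum through $x_0$ with more than one point meets all small spheres around $x_0$. In view of Lemma 2.1, Corollary 3.8 therefore contains [15, Theorem 3.6], where $x_1\ne x_0$ is understood.

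## 4. Nearly optimal continua vs. optimal continua

Theorem 3.7 brings $I(G)$ as close to $c$ as we wish. The following example shows that equality may be impossible, even in the smooth unconstrained case.

**Example 4.1.** Let $C:=X:=\mathbb R\times\ell^2$ and let $\{e_n\}_{n\ge1}$ be the standard basis of $\ell^2$. For $(t,y)\in X$, write $\beta:=1-t^2$ and $u:=\|y\|^2$. Put

$$f(\beta):=\frac{\beta^3}3+\frac{\beta^4}4,\qquad k(q):=2q^2+2q^3,\qquad q_n(y):=\Big(3y_n^2-2u-\frac1n\Big)^+,$$

$$\Phi(t,y):=f(\beta)+u^3-\beta\sum_{n\ge1}k(q_n(y)).$$

We claim that *Φ is of class $C^1$ and satisfies the usual Palais-Smale condition, that $x_0:=(-\sqrt2,0)$ and $x_1:=(\sqrt2,0)$ are strict local minimizers at the level $-1/12$, that $c=0$, and that no connected subset of $\{\Phi\le0\}$ contains both $x_0$ and $x_1$.*

*Regularity.* The inequality $q_n(y)>0$ requires $y_n^2>2u/3$, so it holds for at most one index. Near a given $y\ne0$, all terms with $y_n^2\le u/2$ vanish on a common neighborhood, and at most one term remains. Since $q_n\le u$, the sum is $O(\|y\|^4)$ and its gradient is $O(\|y\|^3)$ as $y\to0$. Hence $\Phi\in C^1(X)$.

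*The level $c$.* For $\beta\le0$ we have $\Phi\ge f(\beta)+u^3$, and $f$ has its strict minimum $-1/12$ at $\beta=-1$. So $x_0$ and $x_1$ are strict local minimizers. Since $\Phi(\pm1,y)=u^3\ge0$, we have $c\ge0$.

Consider the path $t\mapsto(t,\sqrt{\beta^+}\,e_n)$, $|t|\le\sqrt2$. Where $\beta\le0$, we have $\Phi=f(\beta)\le0$. Where $0<\beta\le1$, the bound $k'\le10$ on $[0,1]$ gives

$$\Phi\le f(\beta)+\beta^3-\beta k(\beta)+\frac{10}n=-\frac23\beta^3-\frac74\beta^4+\frac{10}n\le\frac{10}n .$$

Thus $c=0$.

*Disconnectedness.* Put $D:=\{\Phi\le0\}$ and $D_n:=\{(t,y)\in D:|t|<1,\ q_n(y)>0\}$. The sets $D_n$ are open in $D$. They cover $D\cap\{|t|<1\}$, because $f>0$ on $(0,1]$.

Let $(t,y)$ lie in the closure of $D_n$. Then $3y_n^2-2u\ge1/n$, so $y\ne0$. Since $\Phi(\pm1,y)>0$, we get $|t|<1$. Hence $(t,y)\in D_m$ for some $m$, and $m=n$ because both $y_m^2$ and $y_n^2$ exceed $2u/3$. So $D_n$ is also closed. The component of $D$ containing $x_0$ therefore misses every $D_n$. It misses the whole slab $|t|<1$, and cannot contain $x_1$.

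*The Palais-Smale condition.* Write $q:=\sum_nq_n(y)$. We have

$$\partial_t\Phi=-2t\,(f'(\beta)-k(q)). \tag{8}$$

If $q=0$, then $\nabla_y\Phi=6u^2y$. If $q=q_n(y)>0$ and $y^\perp:=y-y_ne_n$, then

$$\nabla_y\Phi=(6u^2+4\beta k'(q))\,y^\perp+(6u^2-2\beta k'(q))\,y_ne_n. \tag{9}$$

Take a sequence along which Φ is bounded and $\Phi'\to0$. We omit its index and pass to subsequences freely. The bound $\Phi\ge f(\beta)$ for $\beta\le0$ shows that $t$ is bounded, so we may assume that $t$ converges. If $u\to0$ we are done. Assume then $u\ge\delta>0$.

When $q=0$ or $\beta\le0$, the formulas above give $\|\nabla_y\Phi\|\ge4u^{5/2}$. So eventually $q>0$ and $\beta>0$. From (9) and the definition of $q_n$,

$$y^\perp\to0,\qquad 3u^2-\beta k'(q)\to0,\qquad q=u-3\|y^\perp\|^2-\frac1n. \tag{10}$$

If $u\to+\infty$, then $k'(q)/u^2\to6$, so $\beta\to1/2$, and (8) gives $|\partial_t\Phi|\to+\infty$. Hence $u$ is bounded. If $n$ is constant along a subsequence, then $y^\perp\to0$ yields a convergent subsequence.

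It remains to exclude $n\to+\infty$. In that case we may assume $u\to\bar u>0$ and $\beta\to\bar\beta$. By (10), $q\to\bar u$ and

$$0<\bar\beta=\frac{3\bar u}{4+6\bar u}<\min\Big\{\frac12,\frac{3\bar u}4\Big\}.$$

The limit of $t$ is thus nonzero, and (8) forces $f'(\bar\beta)=k(\bar u)$. But $f'(\bar\beta)=\bar\beta^2(1+\bar\beta)\le\frac{27}{32}\bar u^2<k(\bar u)$. This proves the claim.

In this example, infinitely many separate valleys approach one critical point. The following local condition restores attainment.

$(\mathrm S)_c$ *Each $z\in\mathrm{Cr}_c$ has a neighborhood $V$ such that every sequence $\{y_n\}\subseteq V$ with $\sup_n\Phi(y_n)<c$ has two terms, with different indices, joined by a segment on which $\Phi<c$.*

**Lemma 4.2.** *Suppose each $z\in\mathrm{Cr}_c$ has a convex, weakly compact neighborhood $V$ in $C$ on which $\Phi=\Psi_1+\Psi_2$, with $\Psi_1$ convex and $\Psi_2$ sequentially weakly continuous. Then $(\mathrm S)_c$ holds. In particular, it holds if $X$ is reflexive and Φ has such a decomposition on $C$, or if $C$ is locally compact.*

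**Proof.** Passing to a subsequence, let $y_n\rightharpoonup y\in V$. Any points $v_n\in[y_n,y_{n+1}]$ also converge weakly to $y$. Hence

$$\varepsilon_n:=\sup_{v\in[y_n,y_{n+1}]}|\Psi_2(v)-\Psi_2(y)|\to0 .$$

By the convexity of $\Psi_1$, we have $\Phi\le\sup_m\Phi(y_m)+2\varepsilon_n$ on $[y_n,y_{n+1}]$. This is less than $c$ for large $n$.

For the last assertion, let $V$ be the intersection of $C$ with a closed ball. In the locally compact case the weak and norm topologies agree on $V$, so we may take $\Psi_1:=0$. □

**Theorem 4.3.** *Let $\Phi:C\to\mathbb R$ be continuous and let* (g), $(\mathrm{PS})_c$, *and $(\mathrm S)_c$ hold. Then there is a pass continuum $G$ with $I(G)=c$. In particular, if $\mathrm{Cr}_c$ is totally disconnected, the infimum defining $c$ is attained by a path all of whose highest points are critical.*

**Proof.** Put $Z:=\mathrm{Cr}_c$ and $U:=\{\Phi<c\}$. The compact set $Z$ is nonempty. Indeed, it contains $x_0$ if $\Phi(x_0)=c$, and Theorem 3.2 applies otherwise.

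By (g), $x_0\in Z\cup U$. If $x_1\in Z\cup U$, put $x_1':=x_1$. Otherwise put $x_1':=H(x_1,\tau(x_1))\in U$. In both cases a path in $\{\Phi\le c\}$ joins $x_1$ to $x_1'$. So, for every $\delta>0$, a path in $\{\Phi\le c+\delta\}$ joins $x_0$ to $x_1'$. Set $F:=\{x_0,x_1'\}\setminus Z$.

For $k\ge1$, let $\eta_k$ and $\delta_k$ be given by Lemma 2.4 with $a:=c$, $B:=F$, and $r:=r_k:=2^{-k}$. We may assume that $\{\delta_k\}$ decreases. Define

$$E:=\{x\in U:\ \text{for every }k\ge1,\ \ \Phi(x)\le c-\delta_k\ \text{ or }\ d(x,Z)\le3r_k\}.$$

We claim that

$$(\eta_n\circ\dots\circ\eta_1)(\{\Phi\le c+\delta_n\})\subseteq E\cup\{d(\cdot,Z)\le3r_n\}\qquad\forall\,n\ge1. \tag{11}$$

Let $\Phi(y_0)\le c+\delta_n$ and $y_k:=\eta_k(y_{k-1})$ for $1\le k\le n$. Fix such a $k$. If $d(y_{k-1},Z)\ge r_k$, then $\Phi(y_n)\le\Phi(y_k)\le c-\delta_k$. Otherwise $d(y_n,Z)\le r_k+\sum_{j\ge k}r_j=3r_k$. So $y_n$ meets the requirement in the definition of $E$ for all $k\le n$. If $d(y_n,Z)>3r_n$, then $\Phi(y_n)\le c-\delta_n$, and the requirement holds for $k>n$ as well. This proves (11).

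Let $N_r$ be as in Lemma 3.4. Since $Z$ is compact, each $N_r$ contains $\{d(\cdot,Z)\le3r_n\}$ for large $n$. Consequently,

$$\sup_{E\setminus N_r}\Phi<c\qquad\forall\,r>0. \tag{12}$$

The maps $\eta_k$ fix $x_0$ and $x_1'$. By (11), for every $r>0$ these two points are joined by a path in $E\cup N_r$. In particular, $F\subseteq E$.

Choose $R>0$ so that $N_R$ is covered by finitely many of the neighborhoods in $(\mathrm S)_c$. A sequence in $(E\cap N_R)\setminus N_r$ has a subsequence in one of them, so (12) and $(\mathrm S)_c$ give $(*)$. Lemma 3.4 now provides a continuum in $Z\cup U$ through $x_0$ and $x_1'$. Adding the path from $x_1'$ to $x_1$, we get $G_0\in\mathcal G$ with $I(G_0)=c$.

Suppose $G_0$ has no proper summit. Then $\Phi(x_1)\le\Phi(x_0)<c$, by (4). Use Lemma 2.3 if $C$ is locally compact, and Lemma 3.1 otherwise, with $B:=\{x_0,x_1\}$. Either one maps $G_0$ onto a member of $\mathcal G$ of height less than $c$, against (3). So $G_0$ has a proper summit, and Lemma 3.5 completes the proof. □

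**Remark 4.4.** Let $G$ be as in Theorem 4.3. Every closed subset of $\{\Phi\ge c\}$ that separates $x_0$ from $x_1$ meets $G$, and it does so only at points of $\mathrm{Cr}_c$. Under the hypotheses of that theorem, one continuum thus yields the Ghoussoub-Preiss conclusion [11] for all separating sets at once.

**Remark 4.5.** The restrictions in (i$_2$) and (i$_3$) are needed.

On any locally compact $C$, put $\rho:=\|x_1-x_0\|/2$ and $\Phi(x):=\rho-\big|\|x-x_0\|-\rho\big|$. The hypotheses of Theorems 3.7 and 4.3 hold, and $c=\rho=\max_C\Phi>\Phi(x_0)$. No saddle point has level at least $c$. So the saddle point conclusion is valid for all admissible Φ exactly when $C$ is not locally compact.

Next, let $S\subseteq\mathbb R^2$ be the closure of the graph of $\sin(1/t)$, $0<t\le1$. Take $\Phi:=\operatorname{dist}(\cdot,S)$ on $\mathbb R^2$, $x_0:=(0,0)$, and $x_1:=(1,\sin1)$. The level $c=0$ is attained by the continuum $S$, but by no path.

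## 5. A variational-hemivariational inequality

Let $\Omega\subseteq\mathbb R^N$, $N\ge3$, be a bounded domain with smooth boundary. Denote by $\lambda_1$ the first eigenvalue of $-\Delta$ in $X:=H_0^1(\Omega)$, normed by $\|u\|:=\|\nabla u\|_2$, and put $C:=\{u\in X:u\ge0\}$. As in [15], we look for $u\in C$ such that

$$\int_\Omega\nabla u\cdot\nabla(u-v)\,dx\le\int_\Omega J^0(x,u;u-v)\,dx\qquad\forall\,v\in C. \tag{13}$$

The function $J:\Omega\times\mathbb R\to\mathbb R$ is subject to the following conditions.

(h$_1$) $J$ is measurable in $x$ and locally Lipschitz in $z$, with $J(x,0)=0$.

(h$_2$) For some $a_0>0$ and $2\le p<2N/(N-2)$, every $y\in\partial J(x,z)$ satisfies $|y|\le a_0(1+|z|^{p-1})$.

(h$_3$) For some $\mu>N(p/2-1)$, $\ \liminf_{z\to+\infty}z^{-\mu}\big(z\inf\partial J(x,z)-2J(x,z)\big)>0$ uniformly in $x$.

(h$_4$) $\limsup_{z\to0^+}2J(x,z)/z^2<\lambda_1$ uniformly in $x$.

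Define

$$\Phi(u):=\frac12\|u\|^2-\int_\Omega J(x,u)\,dx .$$

Under (h$_1$)–(h$_4$), this functional is locally Lipschitz and satisfies $(\mathrm{PS})^h_{\Phi,C}$ with $h(r):=r$; see [15, Lemma 5.1]. The proof of [15, Theorem 5.3] shows two further facts. First, there is $\alpha>0$ such that $\Phi(u)\ge\alpha\|u\|^2$ for all small $u\in C$. Second, every $u\in C$ with $m_C(u)=0$ solves (13). That theorem gives one nontrivial solution when Φ is negative at a positive first eigenfunction. We obtain more.

**Theorem 5.1.** *Assume* (h$_1$)–(h$_4$). *Let $u_1\in C\setminus\{0\}$ satisfy $\Phi(u_1)\le0$, and let $c$ be the mountain pass level in $C$ between $0$ and $u_1$. Then $c>0$, and there is a continuum $G\subseteq C$ through $0$ and $u_1$ with $\max_G\Phi=c$. Every maximum point of $\Phi|_G$ is a nontrivial solution of* (13), *and at least one of them is a saddle point of $\Phi|_C$. If the solutions of* (13) *with energy $c$ form a totally disconnected set, then $G$ is the image of a path from $0$ to $u_1$.*

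**Proof.** The lower bound near $0$ gives $c>0=\Phi(0)$, so (g) holds with $x_0:=0$ and $x_1:=u_1$. Lemma 2.1 gives $(\mathrm{PS})_c$ and shows that all points of $\mathrm{Cr}_c$ solve (13).

By (h$_2$) and the compact embedding of $X$ in $L^p(\Omega)$, the integral term of Φ is sequentially weakly continuous. Lemma 4.2 yields $(\mathrm S)_c$. The cone $C$ contains infinitely many unit vectors with disjoint supports, so it is not locally compact.

Theorem 4.3 now provides a pass continuum of height $c$. Since $c>\max\{\Phi(0),\Phi(u_1)\}$, all its highest points are critical and nonzero, and the first case of (i$_2$) is excluded. The assertions follow from (i$_1$)–(i$_3$). □
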